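# Understanding the Mean-Field Free Energy of Deep Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian neural networks are often fitted by maximizing the evidence lower bound over factorized distributions. Because networks are singular models, the optimal value is not determined by the number of parameters. Its leading coefficient is known for shallow linear networks and several latent-variable models, but has remained open for deep nonlinear networks. We determine it for tanh networks of every depth and width, under a compactly supported prior and without genericity assumptions on the teacher. With $n$ samples, the mean-field free energy is $\frac{\kappa}{2}\log n+O_P(\log\log n)$, where $\kappa$ is an explicit minimum cut of the network graph. We then show that (i) the divergence from the true posterior grows linearly with width, (ii) every near-optimal factorized posterior keeps one copy of each teacher neuron and switches off the rest, and (iii) for ReLU networks, the population version of this divergence grows linearly with depth even when the target is fixed.

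## 1 Introduction

Exact Bayesian inference in neural networks is intractable. A standard substitute is mean-field variational inference, which treats the weights as independent and maximizes the evidence lower bound (ELBO) (Hinton & van Camp, 1993; Blundell et al., 2015).

**Variational Free Energy** The Bayesian free energy of a singular model grows as $\lambda\log n$, where $\lambda$ is the learning coefficient (Watanabe, 2009). The optimal negative ELBO has its own coefficient $\lambda_{\rm MF}\ge\lambda$. This coefficient is the complexity penalty that the ELBO applies in model selection, and $\lambda_{\rm MF}-\lambda$ measures how far the best factorized distribution is from the posterior.

As Wei & Lau (2023) point out, $\lambda_{\rm MF}$ has only been studied one model at a time. The only network on their list is the linear network with one hidden layer (Nakajima & Watanabe, 2007). To our knowledge, no formula is available for deep nonlinear networks. The obstacle is the lower bound. There are no conjugate updates to solve, and redundant neurons can duplicate or cancel each other in many ways.

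**This Work** We prove a lower bound for all product distributions that does not require solving the variational problem. Independence forces the precision of each weight to reflect the forward and backward signals on its edge. Multiplying these requirements over all edges produces a fractional cut, which rounds to an integral one. A box in weight space attains the resulting bound.

This yields (i) the exact coefficient for tanh networks (Theorem 3.6), (ii) a variational gap linear in the width (Corollary 3.7), (iii) a proof that mean-field inference prunes the network down to the teacher (Theorem 3.8), and (iv) bounds for ReLU and leaky ReLU networks that match for constant-width teachers of full rank and give a gap linear in the depth (Theorem 3.9, Corollary 3.10).

## 2 Background

**Neural Networks** Consider a fully connected network of depth $L\ge2$ with widths $H_0=d,H_1,\dots,H_L$. An extra node with constant activation $1$ carries the biases, so each of the $p$ parameters is the weight $w_e$ of an edge $e=(i,j)$. Neuron $j$ has preactivation $z_j=\sum_i w_{(i,j)}h_i$. Inputs have $h_i=x_i$, hidden neurons have $h_j=\sigma(z_j)$, and $f_w(x)$ is the vector of preactivations in layer $L$. Backpropagation gives
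$$g_j=\partial f_w/\partial z_j,\qquad \partial f_w/\partial w_{(i,j)}=h_i\,g_j .$$
The activation is either $\tanh$ or $\max(t,at)$, which is ReLU for $a=0$ and leaky ReLU for $0<a<1$. At the kink we backpropagate with slope $a$.

**Bayesian Regression** The weights lie in $\Omega=[-R,R]^p$. The prior $\varphi$ on $\Omega$ and the input distribution $\mu$ on $[-1,1]^d$ have densities bounded above and away from zero. We observe $n\ge3$ independent samples with $y=f^*(x)+\mathcal N(0,I)$, where $f^*$ is realizable. Let
$$K_n(w)=\frac1n\sum_{t=1}^n\log\frac{\mathcal N(y_t;f^*(x_t),I)}{\mathcal N(y_t;f_w(x_t),I)},\qquad K(w)=\mathbb E K_n(w)=\tfrac12\,\mathbb E_x\|f_w(x)-f^*(x)\|^2 .$$

**Mean-Field Inference** Up to a term that does not depend on $Q$, the negative ELBO is
$$\mathcal F_n(Q)=n\,\mathbb E_QK_n+\mathrm{KL}(Q\|\varphi).$$
Its minimum over all $Q$ is the Bayesian free energy $F_n=-\log\int e^{-nK_n}\varphi\,dw$. Its infimum over product distributions $Q=\prod_eQ_e$ is the mean-field free energy $F_n^{\rm MF}$. The *variational gap* $F_n^{\rm MF}-F_n$ is the least KL divergence from a product distribution to the posterior. Replacing $K_n$ by $K$ defines the population versions $\bar F_n$ and $\bar F_n^{\rm MF}$.

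**Results Used** We rely on two published results.

First, for realizable Gaussian regression with tanh networks on compact input and parameter sets, Watanabe (2009, Ch. 6) shows that $F_n=\lambda\log n+O_P(\log\log n)$ for a constant $\lambda$, and that
$$\xi_n:=\sup_{K(w)>0}\sqrt{n/K(w)}\;|K_n(w)-K(w)|=O_P(1).$$
Since $K_n$ vanishes wherever $K$ does, on all of $\Omega$ we have
$$\tfrac12nK-\tfrac12\xi_n^2\;\le\; nK_n\;\le\;\tfrac32nK+\tfrac12\xi_n^2. \tag{1}$$

Second, the real exponential field is o-minimal (Wilkie, 1996). Hence, for each of our activations and a fixed architecture, every coordinate of $w_e\mapsto f_w(x)$ is piecewise monotone. The number of pieces is bounded uniformly in $x$ and the other weights (van den Dries, 1998, Ch. 3).

## 3 Understanding Mean-Field Inference

We begin with an upper bound built from boxes. We then derive a lower bound in terms of the neurons that carry signal, and count those neurons for each activation. Proofs are in Appendix B.

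**Setting** The target $f^*$ is computed by a *teacher* of depth $L$, with the same activation, widths $r_k\le H_k$, and weights in $(-R,R)$. We call the fitted network the *student*.

A tanh teacher is given in *reduced* form. This means that within each hidden layer, the preactivations are nonconstant and pairwise distinct up to sign, and every neuron has a nonzero outgoing weight. Any tanh network can be reduced by merging and deleting neurons, and the weight bound refers to the reduced form. Constant targets have $r_1=\dots=r_{L-1}=0$.

Constants $c,C>0$ may depend on the architecture, teacher, prior and input distribution, but not on $n$, $w$, $x$ or $Q$.

### 3.1 Boxes and Cuts

**Definition 3.1.** A *profile* is an integer vector $\ell$ with $0\le\ell_k\le H_k$, $\ell_0=H_0$ and $\ell_L=H_L$. Its parameter count and cut value are
$$P(\ell)=\sum_{k=1}^L(1+\ell_{k-1})\ell_k,\qquad \kappa(\ell)=\min_{s}\sum_{k=1}^L(1+\ell_{k-1}+s_{k-1})(H_k-s_k), \tag{2}$$
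where $s$ ranges over integer vectors with $0\le s_k\le H_k-\ell_k$. We write $\nu=P$ for ReLU, and $\nu=\kappa$ for tanh and leaky ReLU.

To interpret the cut, embed the teacher in the student. Each spare neuron can be made harmless in two ways. A *silent* neuron outputs zero, which frees its outgoing weights. A *noisy* neuron feeds only other noisy neurons, which frees its incoming weights. With $s_k$ noisy neurons in layer $k$, the sum in (2) counts the weights that must still be fixed. It is affine in each $s_k$, so some optimum treats all spare neurons of a layer alike.

**Lemma 3.2 (Box Upper Bound).** *There is a box in $\Omega$ on which $nK\le C$ and whose uniform distribution $Q_n$ satisfies $\mathrm{KL}(Q_n\|\varphi)\le\frac{\nu(r)}2\log n+C$.*

### 3.2 Factorized Posteriors Pay for a Cut

A general product distribution might try to beat this box by using intermediate scales or cancelling neurons. To rule this out, set $\epsilon=n^{-1/2}$ and $\delta(w,x)=\epsilon+\|f_w(x)-f^*(x)\|$. Assign to each edge $e=(i,j)$ the *required precision*
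$$\rho_e(w,x)=1+\frac{|h_i|}{\epsilon+|z_j|}+\frac{|h_i|\,\|g_j\|}{\delta(w,x)},\qquad \rho_e(w)=\mathbb E_x\,\rho_e(w,x). \tag{3}$$
The second term is the precision of $w_e$ needed to keep $z_j$ at its current size. The third is the precision needed to keep the output error at its current size.

**Lemma 3.3 (Cost of Independence).** *Every product distribution $Q$ satisfies*
$$\mathrm{KL}(Q\|\varphi)\ \ge\ \mathbb E_Q\sum_e\log\rho_e(w)-p\log\log n-C .$$

Call a hidden neuron *$\gamma$-live at $(w,x)$* if $|h_j|\ge\gamma$ and $\|g_j\|\ge\gamma$.

**Lemma 3.4 (Cut Inequality).** *Let $0<\gamma\le1$. Suppose that $|x_i|\ge\gamma$ for all $i$, and that every hidden layer $k$ has at least $\ell_k$ neurons that are $\gamma$-live at $(w,x)$. Then, for a constant $c_\gamma>0$,*
$$\prod_e\rho_e(w,x)\ \ge\ c_\gamma\,\min\{1,\delta(w,x)\}^{-\nu(\ell)} .$$

The lemma makes no assumption about the remaining neurons. It therefore suffices to count the live ones.

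### 3.3 The Free Energy of Tanh Networks

Call a hidden neuron *live at $w$* if neither $h_j$ nor $g_j$ vanishes identically in $x$.

**Lemma 3.5 (Live Copies).** *Let $\sigma=\tanh$ and $K(w)=0$. For every hidden teacher neuron, the same layer of the student contains a live neuron with the same preactivation up to sign.*

This makes the upper and lower bounds meet.

**Theorem 3.6 (Mean-Field Free Energy).** *For tanh networks of any depth and widths, and any reduced teacher,*
$$F_n^{\rm MF}=\frac{\kappa(r)}2\log n+O_P(\log\log n),\qquad \mathbb E F_n^{\rm MF}=\frac{\kappa(r)}2\log n+o(\log n).$$
*The same holds if the factors are restricted to Gaussians truncated to $[-R,R]$.*

Thus $\lambda_{\rm MF}=\kappa(r)/2$, and no choice of one-dimensional factors improves on Gaussians at leading order. With one hidden layer, the formula becomes
$$2\lambda_{\rm MF}=P(r)+(H_1-r_1)\min\{d+1,H_2\}.$$
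For a deeper example, take teacher widths $(10,4,4,1)$ and student widths $(10,100,100,1)$. These networks have $69$ and $11{,}301$ parameters, while the ELBO charges for $\kappa(r)=549$.

**Corollary 3.7 (Gap and Width).** *Fix a nonconstant tanh teacher and let all hidden student layers have width $H$. As $n\to\infty$, the ratio $(F_n^{\rm MF}-F_n)/\log n$ converges in probability to a constant $G_H$. As $H\to\infty$,*
$$\frac{G_H}{H}\ \longrightarrow\ \frac12\min_{0\le t\le L-1}\Big(\sum_{k=1}^{t}(1+r_{k-1})+\sum_{k=t+1}^{L-1}r_{k+1}\Big)\ \ge\ \frac{L-1}2 .$$

The proof shows that $\lambda=o(H)$, because correlated weights let spare neurons cancel each other. In a wide network, almost the entire complexity penalty of the ELBO is therefore caused by factorization.

### 3.4 Mean-Field Inference Prunes to the Teacher

For $\theta>0$, call $w$ *$\theta$-pruned* if every hidden layer $k$ satisfies the following, in the supremum norm over inputs:

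- There are $r_k$ neurons, matched one-to-one with the teacher's, whose activations differ from the teacher's by less than $\theta$, up to sign.
- Every other neuron has $\|h_j\|_\infty<\theta$ or $\|g_j\|_\infty<\theta$.

**Theorem 3.8 (Pruning).** *Let $\sigma=\tanh$, and let $\hat Q_n$ be product distributions with $\mathcal F_n(\hat Q_n)\le F_n^{\rm MF}+o_P(\log n)$. For every $\theta>0$, the mass that $\hat Q_n$ gives to $\theta$-pruned weights tends to one in probability.*

In particular, a near-optimal solution does not split a teacher neuron among several live copies, although doing so represents $f^*$ exactly.

### 3.5 Network Depth and ReLU Activations

For piecewise linear activations we count live neurons through the rank of the Jacobian. These results concern the population free energy, since (1) relies on analyticity.

**Theorem 3.9 (ReLU and Leaky ReLU).** *Suppose the Jacobian of $f^*$ has rank $q\ge1$ on a nonempty open set of inputs. Let $\mathbf q=(H_0,q,\dots,q,H_L)$. Then*
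$$\frac{\nu(\mathbf q)}2\log n-O(\log\log n)\ \le\ \bar F_n^{\rm MF}\ \le\ \frac{\nu(r)}2\log n+O(1).$$
*In particular, if all hidden teacher layers have width $q$, the coefficient is exactly $P(r)/2$ for ReLU and $\kappa(r)/2$ for leaky ReLU.*

For these teachers, extra ReLU width costs nothing at leading order, because a neuron is inactive on an open set of weights. Extra depth does have a cost.

**Corollary 3.10 (Gap and Depth).** *Fix a scalar ReLU network $f^*$ that is nonconstant on $[-1,1]^d$, with depth $L_0$ and $P_0$ parameters. Let $R$ be sufficiently large in terms of $f^*$. For every student of depth $L>L_0$ whose first $L_0-1$ hidden layers are at least as wide as those of $f^*$,*
$$\limsup_{n\to\infty}\left|\frac{\bar F_n^{\rm MF}-\bar F_n}{\log n}-L\right|\le\frac{P_0}2 .$$

## 4 Related Work

Nakajima & Watanabe (2007) solve variational Bayes for linear networks with one hidden layer, which is the closest earlier result. Watanabe & Watanabe (2006) and Hosino et al. (2005) treat Gaussian mixtures and hidden Markov models. Bhattacharya et al. (2020) show that mean-field inference recovers $\lambda$ when the model is written in normal-crossing coordinates, and Wei & Lau (2023) propose learning such coordinates. Our formula applies to the weights themselves. Boxes of weights with low loss go back to Hochreiter & Schmidhuber (1997), and Chérief-Abdellatif (2020) uses them for variational upper bounds.

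Trippe & Turner (2018) observe experimentally that mean-field inference prunes hidden units. Coker et al. (2022) and Zhang & Randrianarisoa (2026) study the limit of infinite width, whereas we let the sample size grow first. Farquhar et al. (2020) argue that depth makes factorization less restrictive. Corollary 3.10 shows the opposite for the KL divergence in weight space, without contradicting their results on the expressiveness of predictive distributions.

Fefferman (1994) and Vlačić & Bölcskei (2021) prove identifiability of deep tanh networks through their complex singularities. Lemma 3.5 also requires nonvanishing gradients, so we give a direct proof using the classical pole-order argument of differential algebra (Rosenlicht, 1972). Lemma 3.4 uses the standard threshold rounding of fractional cuts. The Bayesian upper bounds in our two corollaries adapt the Taylor expansion argument of Watanabe (2001; 2026) and the construction of Nagayasu & Watanabe (2023).

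## 5 Conclusion

The mean-field learning coefficient of a deep tanh network is half the value of a minimum cut. The same argument identifies which neurons survive variational training and gives the growth of the variational gap with width and, for ReLU networks, with depth. Our results assume a realizable target, a compactly supported prior, and an architecture that is fixed as $n$ grows. We do not determine the exact coefficient for general ReLU teachers or the coefficient of the variational generalization error.

## A Additional Theoretical Results

### A.1 Independence of Tanh Neurons

We work in the fraction field of the complex-valued real-analytic functions on $\mathbb R^d$. Fix any tanh network with real weights. For each hidden layer $k$, choose representatives $\zeta_{k,b}$ of its nonconstant preactivations up to sign.

Let $\Gamma_k$ be the additive group generated by the functions $2(\zeta_{k,b}-\zeta_{k,b}(0))$. It is free abelian of finite rank, and its nonzero elements are nonconstant. Define the fields
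$$E_0=\mathbb C(x_1,\dots,x_d),\qquad E_k=E_{k-1}(e^u:u\in\Gamma_k).$$
By induction, $E_k$ contains the activations of layer $k$ and the preactivations of layer $k+1$, and is closed under partial derivatives in $x$.

**Lemma A.1.** *In each hidden layer $k$, the functions $1$ and $(\tanh\zeta_{k,b})_b$ are linearly independent over $\mathbb R$. The functions $(\operatorname{sech}^2\zeta_{k,b})_b$ are linearly independent over $E_{k-1}$.*

*Proof.* We prove the lemma by induction on $k$, together with the following statement.

$(*_k)$: If $u$ is a nonconstant real affine combination of the activations of layer $k$, then $e^u\notin E_k$.

Statement $(*_0)$ holds because the exponential of a nonconstant affine function is not rational. Assume $(*_{k-1})$, and drop the index $k$ from $\zeta$.

*Step 1: the functions $e^u$, $u\in\Gamma_k$, are linearly independent over $E_{k-1}$.* Otherwise, take a shortest relation and normalize it to
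$$1+\sum_{u\in S}a_ue^u=0,$$
with $S\subseteq\Gamma_k\setminus\{0\}$ nonempty and $0\ne a_u\in E_{k-1}$. Any partial derivative $\partial$ gives the shorter relation $\sum_{u\in S}(\partial a_u+a_u\partial u)e^u=0$ over $E_{k-1}$, so all its coefficients vanish. Hence each $a_ue^u$ is constant and $e^u\in E_{k-1}$. This contradicts $(*_{k-1})$.

*Step 2: every nonempty set $S$ of representatives has a member with a pole that the others lack.* Write $e^{2\zeta_b}=c_be^{v_b}$ with $c_b>0$ and $0\neq v_b\in\Gamma_k$. Each $v_b$ is a positive integer multiple of a primitive element of $\Gamma_k$. Choose $b_0\in S$ for which this multiple $m$ is largest, and write $v_{b_0}=mv$.

Extend $v$ to a basis $v,u_2,u_3,\dots$ of $\Gamma_k$. By Step 1, the exponentials of this basis are algebraically independent over $E_{k-1}$. Thus $E_k=E(t)$, where $t=e^v$ is transcendental over $E=E_{k-1}(e^{u_2},e^{u_3},\dots)$. We regard elements of $E_k$ as rational functions of $t$ over $E$. We have
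$$\tanh\zeta_b=1-\frac{2}{1+c_be^{v_b}} .$$
For $b=b_0$, this function has a simple pole at $t_0=c_{b_0}^{-1/m}e^{\mathrm i\pi/m}$.

Suppose the denominator for another $b\in S$ vanishes at $t_0$. Algebraic independence forces $v_b=m'v$, and maximality gives $0<|m'|\le m$. The equation $c_bt_0^{m'}=-1$ then requires $m'=\pm m$ and $c_b=c_{b_0}^{\pm1}$, with the same sign. So $\zeta_b=\pm\zeta_{b_0}$, which is excluded.

Consequently, a combination of the $\tanh\zeta_b$, $b\in S$, with nonzero coefficients in $E_{k-1}$ has a simple pole at $t_0$. Such a combination of the $\operatorname{sech}^2\zeta_b=1-\tanh^2\zeta_b$ has a double pole there. This proves both independence claims.

*Step 3: $(*_k)$ holds.* Given $u$, apply Step 2 to the representatives occurring in it, so that $u$ has a simple pole at $t_0$. Choose a partial derivative with $\partial v\ne0$.

The derivation $\partial$ preserves $E$ and $E[t]$, so it preserves regularity at $t_0$. Moreover, $\partial(t-t_0)=t\,\partial v$ is nonzero at $t_0$. Hence $\partial u$ has a double pole there.

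On the other hand, every nonzero $y\in E(t)$ equals $(t-t_0)^jy_0$ for an integer $j$ and some $y_0$ that is regular and nonzero at $t_0$. So $\partial y/y$ has at most a simple pole. Since $\partial e^u/e^u=\partial u$, we conclude that $e^u\notin E_k$. ∎

### A.2 From Live Neurons to a Uniform Bound

A zero $w^0$ of $K$ *supports* a profile $\ell$ if there are $\gamma>0$ and a neighborhood of $w^0$ in $\Omega$ with the following property. For each $w$ in the neighborhood, on a set of inputs of $\mu$-measure at least $\gamma$, every hidden layer $k$ has at least $\ell_k$ neurons that are $\gamma$-live.

**Lemma A.2.** *Let $A\subseteq\Omega$ be compact and $m\ge0$. Suppose every zero of $K$ in $A$ supports a profile $\ell$ with $\nu(\ell)\ge m$. Then there is a constant $C_{A,m}$ such that*
$$\sum_e\log\rho_e(w)\ \ge\ \frac m2\log\frac{n}{1+nK(w)}-C_{A,m}\qquad\text{for all }w\in A .$$

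*Proof.* First let $w$ lie in the neighborhood of one such zero, and take the corresponding set of inputs.

Remove the inputs with $\min_i|x_i|<\gamma'$. For a small constant $\gamma'\le\gamma$, these have measure at most $\gamma/4$. Also remove those with $\|f_w(x)-f^*(x)\|^2>8K(w)/\gamma$, which have measure at most $\gamma/4$ by Markov's inequality.

The remaining set $U$ has measure at least $\gamma/2$. On it, $\delta\le C\sqrt{(1+nK(w))/n}$. Jensen's inequality gives
$$\log\rho_e(w)\ge\log\mu(U)+\mathbb E[\log\rho_e(w,x)\mid x\in U].$$
Summing over $e$ and applying Lemma 3.4 with $\gamma'$ proves the claim on this neighborhood.

Finitely many such neighborhoods cover the zeros in $A$. On the rest of $A$, the function $K$ is bounded away from zero. There $n/(1+nK)$ is bounded, and the claim follows from $\rho_e\ge1$. ∎

## B Deferred Proofs

**Proof of Lemma 3.2.** Designate $r_k$ *kept* neurons in layer $k$, including all inputs and outputs.

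For tanh and leaky ReLU, let $s$ attain $\kappa(r)$. Declare $s_k$ of the other neurons in layer $k$ noisy and the rest silent. Pin every edge that starts at the constant node, a kept neuron or a noisy neuron, and ends at a kept or silent neuron. Edges of the embedded teacher receive the teacher's weights, and the other pinned edges receive zero. Exactly $\kappa(r)$ edges are pinned.

Every unpinned edge starts at a silent neuron or ends at a noisy one. Since $\sigma(0)=0$, induction over layers shows that silent neurons output zero and kept neurons agree with the teacher, whatever the unpinned weights are.

For ReLU, pin only the $P(r)$ edges of the teacher. Restrict the bias of every other neuron to $[-R,-R/2]$, and its other incoming weights to a small fixed interval around zero. Activations are uniformly bounded, so these neurons output zero.

In both cases $f_w(x)$ is Lipschitz in $w$, uniformly in $x$. Therefore $K(w)$ is at most $C$ times the squared distance of the pinned weights from their assigned values. Let each pinned weight vary by $c\epsilon$. The resulting box satisfies $nK\le C$ and has volume at least a constant times $\epsilon^{\nu(r)}$. The KL bound follows because $\varphi$ is bounded below. ∎

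**Proof of Lemma 3.3.** We first show that for almost every value of the other weights,
$$\int_{-R}^R\rho_e(w)\,dw_e\le C\log n. \tag{4}$$
If $\psi$ is Lipschitz, bounded by $C$, and has at most $N$ monotone pieces, then a change of variables on each piece gives
$$\int\frac{|\psi'|}{\epsilon+|\psi|}\le 2N\log(1+C/\epsilon).$$
The second term of (3) has this form with $\psi=z_j$, which is affine in $w_e$ with slope $h_i$. The third term is at most the sum of such expressions over the coordinates $\psi$ of $f_w(x)-f^*(x)$. For these, $N$ is uniformly bounded by Section 2.

With piecewise linear activations, the identity $\partial f_w/\partial w_e=h_ig_j$ holds whenever no hidden preactivation is zero. This is true for almost every $(w,x)$, since $z_j=0$ determines the bias of $j$ from the other variables. Averaging over $x$ and using Fubini's theorem proves (4).

We may assume that $\mathrm{KL}(Q\|\varphi)$ is finite, so $Q$ has a density $\prod_eq_e$. For almost every value of the other weights, Jensen's inequality and (4) give
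$$\int q_e\log\frac{\rho_e}{q_e}\,dw_e\le\log(C\log n).$$
By independence, $q_e$ is also the conditional density of $w_e$ given the other weights. Averaging over them yields
$$\int q_e\log q_e\ \ge\ \mathbb E_Q\log\rho_e-\log(C\log n).$$
Sum over $e$ and use $\mathrm{KL}(Q\|\varphi)\ge\sum_e\int q_e\log q_e-\log\|\varphi\|_\infty$. ∎

**Proof of Lemma 3.4.** Since $\rho_e\ge1$, we may assume $\delta<1$. Select $\ell_k$ neurons that are $\gamma$-live in each hidden layer. Call these neurons, the inputs, the outputs and the constant node *terminals*, and call all other neurons *spare*.

A terminal at the start of an edge has $|h_i|\ge\gamma$, and a terminal at the end of an edge has $\|g_j\|\ge\gamma$. Each of the $P(\ell)$ edges between terminals therefore has $\rho_e\ge\gamma^2/\delta$. This settles the ReLU case.

For tanh and leaky ReLU, preactivations are bounded, so hidden neurons satisfy $|z_j|\le C\min\{1,|h_j|\}$. For a spare neuron put $u_j=\min\{1,\max\{\delta,|h_j|\}\}$. For $e=(i,j)$ define
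$$\alpha_e=\begin{cases}u_i& i\text{ spare},\\ 1& i\text{ terminal},\end{cases}\qquad \beta_e=\begin{cases}u_j& j\text{ spare},\\ \delta& j\text{ terminal}.\end{cases}$$
We claim that $\rho_e\ge c\gamma^2\max\{1,\alpha_e/\beta_e\}$. This is immediate if $\alpha_e=\delta$, because $\beta_e\ge\delta$. Otherwise $|h_i|\ge\gamma\alpha_e$, and there are two cases:

- If $j$ is a terminal, the third term of (3) is at least $\gamma^2\alpha_e/\beta_e$.
- If $j$ is spare, then $\epsilon+|z_j|\le Cu_j$, so the second term is at least $c\gamma\alpha_e/\beta_e$.

Taking logarithms and summing over edges,
$$\sum_e\log\rho_e\ \ge\ p\log(c\gamma^2)+\int_\delta^1\#\{e:\beta_e\le t<\alpha_e\}\,\frac{dt}t .$$
Fix $t\in(\delta,1)$, and let $s_k$ be the number of spare neurons in layer $k$ with $u_j>t$. The counted edges into layer $k$ are exactly those joining one of $1+\ell_{k-1}+s_{k-1}$ starting nodes to one of $H_k-s_k$ ending nodes. By (2), the count is at least $\kappa(\ell)$. The integral is thus at least $\kappa(\ell)\log(1/\delta)$. ∎

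**Proof of Lemma 3.5.** By analyticity, $f_w=f^*$ on $\mathbb R^d$. Place the teacher and student side by side, and apply Appendix A.1 to the combined network.

Fix a teacher neuron in hidden layer $k$, with preactivation $\zeta$. In both networks, add $\pm\tau$ to the bias of every neuron in layer $k$ whose preactivation is $\pm\zeta$. A dot denotes the derivative at $\tau=0$. We show by induction that each layer $m\ge k$ has three properties:

1. Every $\dot z_j$ lies in $E_{m-1}$.
2. If $z_j$ is constant, then $\dot z_j=0$. If $z_j=\pm z_{j'}$, then $\dot z_j=\pm\dot z_{j'}$ with the same sign.
3. Some teacher neuron has $\dot z_j\not\equiv0$.

For $m=k$ they hold by construction. Assume they hold in a hidden layer $m$. By property 2, we can collect terms for any neuron $j$ of layer $m+1$ as
$$z_j=\beta_0+\sum_b\beta_b\tanh\zeta_{m,b},\qquad \dot z_j=\sum_b\beta_b\,\dot\zeta_{m,b}\operatorname{sech}^2\zeta_{m,b}.$$
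This gives property 1. By Lemma A.1, the function $z_j$ determines the real coefficients $\beta_b$, which gives property 2.

For property 3, take a teacher neuron of layer $m$ with nonzero derivative, and let $b$ index its representative. It has a nonzero weight to some teacher neuron $j$. No other teacher neuron shares this representative, so $\beta_b\dot\zeta_{m,b}\not\equiv0$ in the expression for $\dot z_j$. Independence of the $\operatorname{sech}^2\zeta_{m,b}$ over $E_{m-1}$ now implies $\dot z_j\not\equiv0$.

In layer $L$, properties 2 and 3 give $\dot f_w=\dot f^*\not\equiv0$. But $\dot f_w=\sum_j\pm g_j$, where the sum runs over the student neurons of layer $k$ with preactivation $\pm\zeta$. One of them therefore has $g_j\not\equiv0$. Its activation $\pm\tanh\zeta$ is nonconstant, so it is live. ∎

**Proof of Theorems 3.6 and 3.8.** *The cut value is strictly increasing.* Suppose $\ell'$ is obtained from $\ell$ by increasing a hidden entry $\ell_k$ by one, and let $s$ attain $\kappa(\ell')$. Increasing $s_k$ by one gives a feasible vector for $\ell$. In (2), term $k$ drops by $1+\ell_{k-1}+s_{k-1}$ and the other terms are unchanged. Hence
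$$\kappa(\ell')\ge\kappa(\ell)+1. \tag{5}$$

*Supported profiles.* Let $K(w^0)=0$, and let $\ell_k$ count the live neurons of hidden layer $k$. The product of $h_j^2\|g_j\|^2$ over all live neurons is a nonzero analytic function of $x$. It is therefore positive at some interior input, and continuity shows that $w^0$ supports $\ell$.

Distinct teacher neurons have distinct live copies in Lemma 3.5. So $\ell\ge r$, and $\kappa(\ell)\ge\kappa(r)$ by (5). If $w^0$ is not $\theta$-pruned, it has a live neuron besides these copies, and then $\kappa(\ell)\ge\kappa(r)+1$.

*Lower bound.* Fix $\theta>0$, on which constants may now depend. The set $A$ of weights that are not $\theta$-pruned is compact. Applying Lemma A.2 to both $\Omega$ and $A$ gives
$$\sum_e\log\rho_e(w)\ \ge\ \frac{\kappa(r)+\mathbf 1_A(w)}2\log n-\frac{\kappa(r)+1}2\log(1+nK(w))-C .$$
The function $t/2-\frac{\kappa(r)+1}{2}\log(1+t)$ is bounded below on $t\ge0$. Lemma 3.3 and (1) therefore imply, simultaneously for all product distributions $Q$,
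$$\mathcal F_n(Q)\ \ge\ \frac{\kappa(r)+Q(A)}2\log n-p\log\log n-\tfrac12\xi_n^2-C. \tag{6}$$

*Upper bound.* Lemma 3.2 and (1) give
$$F_n^{\rm MF}\le\frac{\kappa(r)}2\log n+\tfrac12\xi_n^2+C. \tag{7}$$
The same bound holds for truncated Gaussians. Use scale $n^{-1/2}$ around each pinned value in the proof of Lemma 3.2, and scale $1$ on the other edges. Then $n\mathbb E_QK\le C$, and the density of $Q$ is at most $Cn^{\kappa(r)/2}$.

*Conclusion.* Equations (6) and (7) prove the expansion in probability. They also give
$$\hat Q_n(A)\log n\le2\big(\mathcal F_n(\hat Q_n)-F_n^{\rm MF}\big)+O_P(\log\log n),$$
which proves Theorem 3.8.

For the expectation, the distributions used in the upper bound do not depend on the data, so $\mathbb EF_n^{\rm MF}\le\frac{\kappa(r)}2\log n+C$. Since $F_n^{\rm MF}\ge F_n$ and $\mathbb Ee^{-F_n}=1$, the negative part of $F_n^{\rm MF}$ has expectation at most one. The expansion in probability, applied to the positive part, then gives $\liminf_n\mathbb EF_n^{\rm MF}/\log n\ge\kappa(r)/2$. ∎

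**Proof of Corollary 3.7.** By Theorem 3.6 and Section 2, $G_H=\kappa(r)/2-\lambda$. With $m_k=H_k-r_k$, the sum in (2) equals
$$P(r)+\sum_{k=1}^{L-1}\big[(1+r_{k-1})(m_k-s_k)+r_{k+1}s_k\big]+\sum_{k=2}^{L-1}s_{k-1}(m_k-s_k).$$
We may take $s_k\in\{0,m_k\}$. A noisy layer followed by a silent layer costs order $H^2$, while $s=0$ costs $O(H)$. For large $H$, the optimum therefore has silent layers $1,\dots,t$ followed by noisy layers. This shows that $\kappa(r)/(2H)$ has the stated limit. The limit is at least $(L-1)/2$ because a nonconstant teacher has all $r_k\ge1$.

It remains to prove $\lambda=o(H)$. Let $D=\sum_{k=0}^Lr_k$ and fix an integer $m\ge1$. Constants may depend on $H$ and $m$. Embed the teacher in kept neurons and let its weights vary by $c\epsilon$.

Restrict all edges from the constant node or kept neurons into spare neurons to size $c\epsilon^{1/m}$. There are at most $(D+L)H$ such edges. Leave the edges between spare neurons unrestricted.

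Each spare activation is a smooth function of the signals on the restricted edges, with uniformly bounded derivatives up to order $m$. By Taylor's theorem, it lies within $C\epsilon$ of a polynomial $T_i$ of degree less than $m$ in the inputs and kept activations. These polynomials have bounded coefficients, depend only on the weights entering spare neurons, and lie in a space of dimension at most $m^D$.

For each kept neuron, require its vector of incoming weights from spare neurons to lie within $\epsilon$ of the subspace $\{v:\sum_iv_iT_i=0\}$. This subspace has codimension at most $m^D$, so the allowed vectors have volume at least $c\epsilon^{m^D}$.

Spare neurons now contribute $O(\epsilon)$ to every kept preactivation, so $nK\le C$ on the constructed set. Fubini's theorem bounds its prior mass from below, and (1) yields
$$2\lambda\le P(r)+(D+L)H/m+Dm^D .$$
Divide by $H$, let $H\to\infty$, and then let $m\to\infty$. ∎

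**Proof of Theorem 3.9.** The upper bound is Lemma 3.2. For the lower bound, we show that every zero of $K$ supports $\mathbf q$.

Choose a cube $U$ of inputs on which $f^*$ is affine with a Jacobian $J^*$ of rank $q$. For any $w$, the patterns $(\mathbf 1[z_j>0])_j$ divide $U$ into a bounded number of convex cells. One cell has volume at least $c$. Being convex and contained in $U$, it contains a ball $B$ whose radius is a positive constant independent of $w$.

On $B$, all preactivations are affine and all $g_j$ are constant. Equivalence of norms on affine maps shows that the Jacobian $J$ of $f_w$ on $B$ satisfies $\|J-J^*\|\le C\sqrt{K(w)}$. When $K(w)$ is small enough, some $q\times q$ minor of $J$ therefore has absolute value at least $c$.

For each hidden layer, $J=\sum_jg_j\nabla z_j^\top$, with the sum over that layer. All these vectors are bounded. By the Cauchy–Binet formula, some $q$ neurons of the layer satisfy both $\|g_j\|\ge c$ and $\|\nabla z_j\|\ge c$.

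Each such $z_j$ does not change sign on $B$, so $|z_j|\ge c$ on the concentric ball of half the radius. For leaky ReLU, $|h_j|\ge a|z_j|$. For ReLU, $g_j\ne0$ implies that the neuron is active, so $h_j=z_j$. These neurons are thus $\gamma$-live on the smaller ball, for a constant $\gamma>0$.

Lemmas A.2 and 3.3 now give, for every product distribution $Q$,
$$n\mathbb E_QK+\mathrm{KL}(Q\|\varphi)\ge\frac{\nu(\mathbf q)}2\log n+\mathbb E_Q\Big[nK-\frac{\nu(\mathbf q)}2\log(1+nK)\Big]-p\log\log n-C .$$
The bracket is bounded below, which proves the claim. ∎

**Proof of Corollary 3.10.** Choose $M>\|f^*\|_\infty+1$. Compute $f^*+M$ in one neuron of layer $L_0$, pass it through a chain of single neurons with weight one, and subtract $M$ at the output. This is a teacher of depth $L$ with $P_0+2(L-L_0)$ parameters. Its weights lie in $(-R,R)$ once $R$ is large, independently of $L$.

Theorem 3.9 applies with $q=1$, and $P(\mathbf q)=d+1+2(L-1)\ge2L$. Hence
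$$L\log n-O(\log\log n)\ \le\ \bar F_n^{\rm MF}\ \le\ (L+P_0/2)\log n+O(1). \tag{8}$$

To bound $\bar F_n$, keep all other neurons inactive as in Lemma 3.2, and let the weights and biases of the chain vary in a small fixed neighborhood. Near the range of $f^*+M$, the chain computes an affine map $y\mapsto\alpha y+\beta$, with $\alpha$ close to $1$ and $\beta$ close to $-M$.

For each such chain, rescale and shift the weights entering the neuron in layer $L_0$ so that it computes $(f^*-\beta)/\alpha$. The network then represents $f^*$ exactly. Varying the first $P_0$ embedded weights by $c\epsilon$ around these values keeps $nK\le C$.

By Fubini's theorem, this set of weights has prior mass at least $cn^{-P_0/2}$. Therefore $0\le\bar F_n\le\frac{P_0}2\log n+C$. Together with (8), this proves the corollary. ∎
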